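\documentclass[12pt,a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{natbib}
\usepackage[margin=1in]{geometry}
\usepackage{amsthm,amssymb,amsmath}
\usepackage{setspace}
\usepackage{titlesec}
\usepackage{hyperref}

\renewcommand{\thesection}{\Roman{section}}
\renewcommand{\thesubsection}{\Alph{subsection}}
\titleformat{\section}{\normalsize\bfseries\centering}{\thesection.}{0.5em}{}
\titleformat{\subsection}{\normalfont\centering}{\thesubsection.}{0.5em}{\itshape}
\titleformat{name=\section,numberless}{\normalsize\centering\scshape}{}{0em}{}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{axiom}{Axiom}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{example}{Example}

\newcommand{\pstar}{$^\star$}
\newcommand{\U}{\mathcal{U}}
\newcommand{\K}{\mathcal{K}}
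\newcommand{\R}{\mathbb{R}}
\newcommand{\bu}{\mathbf{u}}
\DeclareMathOperator{\conv}{conv}

\title{Reservation of judgment under risk\\ without a no-conflict pair}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\onehalfspacing
\sloppy
\maketitle

\begin{abstract}
This paper examines the Pareto{\pstar} principle, under which society weakly prefers one lottery to another only if some individual does. Each agent has a compact convex set of nonconstant expected utility functions.
For finitely many outcomes and individuals, Kurata and Nakamura (2026) showed that the principle holds exactly when every combination of individual utility functions has a weighted sum in the social set, provided that all individual utility functions strictly agree on some pair of outcomes.
For finite populations and arbitrary outcome spaces, we find the necessary and sufficient condition on individual preferences for this equivalence to hold for every planner.
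With finitely many outcomes, the condition holds on an open and dense set of profiles, so the agreement assumption is generically unnecessary.
Under the same condition, the largest violation of the principle equals the largest distance from utilitarian aggregation.
We also characterize the principle at the remaining profiles and, using limits of weighted averages, for arbitrary utility sets and populations.
\end{abstract}

\section{Introduction}

This paper asks how much individuals must agree in advance for a unanimity principle to deliver utilitarian aggregation when they may be undecided.
Every agent, including the social planner, evaluates lotteries with a compact convex set of nonconstant expected utility functions, and weakly prefers one lottery to another when all of these functions do \citep*{dmo2004}.
In this setting, \citet*{kn2026} studied \textbf{\textit{the Pareto{\pstar} principle}}: the planner should not hold a weak preference that no individual holds.
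With finitely many outcomes and individuals, they proved it equivalent to the following property. However one utility function is picked from each individual's set, some nonnegative weighted sum of the picked functions belongs, up to a constant, to the planner's set. We then say that the planner \textit{respects} every combination.

Their theorem assumes a \textit{no-conflict pair}, that is, two outcomes that every utility function of every individual ranks strictly in the same way.
This is demanding when the outcomes are competing policies, since a single dissenting utility function disqualifies a pair.
Yet the assumption cannot simply be deleted. If two individuals have exactly opposite complete preferences, then any move between lotteries is accepted by one of them, and the principle does not restrict the planner at all.

Our main result isolates what goes wrong in this example.
Call a move between two distinct lotteries a \textit{stalemate} if each individual has a utility function that sees no gain in it, while the move and every nearby move are nevertheless accepted by somebody.
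For a finite population and any outcome space, \textbf{the equivalence between Pareto{\pstar} and respect for every combination holds for all planners if and only if the profile has no stalemate}.
At such profiles we obtain a stronger conclusion, which also covers planners who violate the principle: the size of the worst violation is exactly the largest error needed to respect a combination.
At every profile, with or without a stalemate, Pareto{\pstar} is equivalent to respecting those combinations that have no constant weighted average.

Stalemates turn out to be exceptional. With finitely many outcomes and individuals, \textbf{the equivalence holds on an open and dense set of profiles}, whereas profiles with a no-conflict pair need not be dense.
We identify the largest open set on which it holds. On this set, agreement is needed only among individuals who are exactly on the margin of accepting one and the same move.

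The rest of the paper proceeds as follows.
Section \ref{sec:model} sets up the model, and Section \ref{sec:result} proves the results just described.
Section \ref{sec:further} treats infinite populations, unrestricted utility sets, and unanimous incomparability.
Section \ref{sec:literature} compares our results with earlier work.

\section{Model}\label{sec:model}

We work in the model of \citet*{kn2026}, except that the outcome set $Z$ may be infinite.
Let $L$ be a convex set of lotteries over $Z$ with at least two elements. In the \textit{finite-outcome case}, which is theirs, $Z$ is finite and $L=\Delta(Z)$.
The individuals form the set $N=\{1,\ldots,n\}$, and the planner is agent $0$.

Only differences between lotteries matter. Let $D=\{l-l'\mid l,l'\in L\}$ and $X=\bigcup_{t>0}tD$.
Since $D$ is convex and symmetric, $X$ is a vector space. We call its elements \textit{moves}.
The formula $\rho(x)=\inf\{t>0\mid x\in tD\}$ defines a seminorm on $X$. We have $\rho\le 1$ on $D$, and $x/t\in D$ whenever $t>\rho(x)$.

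A \textit{utility function} is an affine function $u$ on $L$. For finitely supported lotteries, this is just an expected utility.
We identify functions that differ by a constant and write $u(t(l-l'))=t(u(l)-u(l'))$.
Utility functions then form the space $X^*$ of all linear functionals on $X$, and the constant functions become $0$.
We give $X^*$ the topology of pointwise convergence, which is the Euclidean topology in the finite-outcome case.
The size of $v\in X^*$ is measured by its range over lotteries,
\[
\|v\|=\sup_{x\in D}v(x)\in[0,\infty].
\]

A subset of $X^*$ is \textit{admissible} if it is nonempty, compact, and convex, and does not contain $0$.
Each agent $i\in N\cup\{0\}$ has an admissible set $\U_i$, and
\[
l\succsim_i l' \iff g_i(l-l')\ge 0,\qquad\text{where}\quad g_i(x)=\min_{u\in\U_i}u(x).
\]
We say that $i$ \textit{accepts} $x$ if $g_i(x)\ge0$ and \textit{firmly accepts} $x$ if $g_i(x)>0$.
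The list $(\U_i)_{i\in N}$ is the \textit{profile}. Let
\[
G(x)=\max_{i\in N}g_i(x).
\]
Thus $G(x)<0$ means that no individual accepts $x$, and $G(x)\le0$ means that no individual firmly accepts it.
Each $g_i$ is positively homogeneous and superadditive. With the seminorms $p_i(x)=\max_{u\in\U_i}|u(x)|$ and $\bar p=\max_{i\in N}p_i$, we have
\begin{equation}\label{eq:lip}
|g_i(x)-g_i(y)|\le p_i(x-y)\quad\text{and}\quad |G(x)-G(y)|\le\bar p(x-y).
\end{equation}

We use two standard facts \citep[see][Chapter 5]{ab2006}. The first is the strong separation theorem. The second follows from the Tychonoff and Hahn--Banach theorems.
\begin{enumerate}
\item[(F1)] Let $K,A\subseteq X^*$ be nonempty, convex, and disjoint, with $K$ compact and $A$ closed. Then $\min_{v\in K}v(x)>\sup_{a\in A}a(x)$ for some $x\in X$. If $A$ is a cone, this supremum is $0$.
\item[(F2)] For a seminorm $p$ on $X$, the set $B_p=\{v\in X^*\mid |v|\le p\}$ is compact and convex, and $\max_{v\in B_p}v(x)=p(x)$ for all $x\in X$.
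\end{enumerate}
By (F1) with $A=\{0\}$, each agent firmly accepts some move.%
\footnote{It follows that firm acceptance depends only on $\succsim_i$: we have $g_i(x)>0$ if and only if, for every $y$, agent $i$ accepts $x+ty$ for all small $t>0$. One direction is \eqref{eq:lip}. For the other, take $y=-e$ with $g_i(e)>0$ and use $g_i(x)\ge g_i(x-te)+tg_i(e)$.}

\section{Main Characterization}\label{sec:result}

We state the axiom of \citet*{kn2026} in contrapositive form.

\begin{axiom}[Pareto{\pstar}]
Whenever $l\succsim_0 l'$, there is $i\in N$ with $l\succsim_i l'$.
\end{axiom}

By homogeneity, Pareto{\pstar} says that $g_0(x)\ge0$ implies $G(x)\ge0$ for all $x\in X$.

A \textit{combination} is an element $\bu=(u_i)_{i\in N}$ of $\prod_{i\in N}\U_i$. Its weighted sums form the convex cone
\[
A(\bu)=\Big\{\sum_{i\in N}\alpha_iu_i \;\Big|\; \alpha\in\R^n_+\Big\},
\]
which is closed because it is finitely generated.
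We say that $\bu$ is \textit{respected} if $A(\bu)\cap\U_0\ne\emptyset$.
With constants restored, this means that $u_0=\sum_{i\in N}\alpha_iu_i+\beta$ for some $u_0\in\U_0$, some $\alpha\in\R^n_+\setminus\{\mathbf 0\}$, and some $\beta\in\R$.
Theorem 1 of \citet*{kn2026} concerns the finite-outcome case. It states that if there are $z^*,z_*\in Z$ with $u(z^*)>u(z_*)$ for all $u\in\bigcup_{i\in N}\U_i$, then Pareto{\pstar} holds if and only if every combination is respected.
The next example shows how this can fail without such a pair.

\begin{example}\label{ex:main}
Let $Z=\{a,b,c\}$. Write a utility function as $(u(a)-u(c),u(b)-u(c))$ and a move as $(x(a),x(b))$, so that $u(x)$ is the inner product in $\R^2$. For $t\in[-1,1]$, let
\[
\U_1=\{1\}\times[t,1]\quad\text{and}\quad \U_2=\{-1\}\times[t,1].
\]
Then $G(x)=|x_1|+\min\{tx_2,x_2\}$.
Take $t=0$ and $\U_0=\{(0,1)\}$. Since $x_2\ge0$ implies $G(x)=|x_1|\ge0$, Pareto{\pstar} holds. However, the combination $((1,0),(-1,0))$ is not respected.
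\end{example}

At $t=0$, nobody firmly accepts the move $(0,1)$, but each nearby move is accepted by one of the two individuals.
In general, we call $x\in X\setminus\{0\}$ a \textit{stalemate} if $G(x)=0$ and there is a seminorm $p$ on $X$ such that
\begin{equation}\label{eq:stalemate}
G(y)\ge0\quad\text{for all } y\in X \text{ with } p(y-x)\le1 .
\end{equation}
In the finite-outcome case, this says that $G$ has a local minimum of value zero at $x$.

The combination ignored in Example \ref{ex:main} consists of two opposite functions.
We call a combination $\bu$ \textit{concordant} if there is a move $y$ with $u_i(y)<0$ for all $i\in N$.
By (F1), this holds if and only if no weighted average of $u_1,\ldots,u_n$ is constant.

To cover planners who violate Pareto{\pstar}, define
\begin{align*}
\nu&=\sup\big(\{0\}\cup\{g_0(x)\mid x\in D,\ G(x)<0\}\big),\\
d(\bu)&=\inf\{\|u_0-a\|\mid u_0\in\U_0,\ a\in A(\bu)\}.
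\end{align*}
Both take values in $[0,\infty]$.
The first is the largest gain that all social utility functions see in a change of lotteries that no individual accepts.
The second measures how far $\bu$ is from being respected.
A supremum over an empty set of combinations is taken to be $0$.

\begin{theorem}\label{thm:main}
Suppose that $N$ is finite and that $\U_i$ is admissible for each $i\in N$.
\begin{enumerate}
\item[(i)] For every admissible $\U_0$, Pareto{\pstar} holds if and only if every concordant combination is respected. Moreover, $\nu=\sup\{d(\bu)\mid \bu\text{ is concordant}\}$.
\item[(ii)] The following statements are equivalent:
\begin{enumerate}
\item[(a)] The profile has no stalemate.
\item[(b)] For every admissible $\U_0$, Pareto{\pstar} holds if and only if every combination is respected.
\item[(c)] For every admissible $\U_0$, we have $\nu=\sup\{d(\bu)\mid \bu\in\prod_{i\in N}\U_i\}$.
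\end{enumerate}
\end{enumerate}
\end{theorem}

Part (i) characterizes Pareto{\pstar} at every profile.
Statement (b) is the conclusion of \citet*{kn2026}, so part (ii) shows that \textbf{the absence of a stalemate is the weakest assumption on the profile under which their conclusion holds}.%
\footnote{When $Z$ is infinite, one may wish to admit fewer planners, for instance only those with continuous utility functions. Then (a) still implies (b) and (c). We prove its necessity only for the class of all admissible planners.}
Statement (c) strengthens that conclusion even when a no-conflict pair exists.
For every $\varepsilon\ge0$, the planner's violations are at most $\varepsilon$ exactly when each combination has a weighted sum within $\varepsilon$ of a social utility function.
The bound does not deteriorate with the number of individuals, the number of outcomes, or the degree of conflict.

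The proof starts with a formula for a single combination. It extends to a set of social utility functions the duality formula of \citet[Theorem 1]{nascimento2025}.

\begin{lemma}\label{lem:dual}
For every combination $\bu$,
\[
d(\bu)=\sup\{g_0(x)\mid x\in D,\ u_i(x)\le0\text{ for all }i\in N\}.
\]
The infimum defining $d(\bu)$ is attained when it is finite, and $\bu$ is respected if and only if $d(\bu)=0$.
\end{lemma}

\begin{proof}[\bf Proof of Lemma \ref{lem:dual}]
Let $s$ be the supremum. Since $x=0$ satisfies the constraints, $s\ge0$.
If $x$ satisfies the constraints, $u_0\in\U_0$, and $a\in A(\bu)$, then
\[
g_0(x)\le u_0(x)\le(u_0-a)(x)\le\|u_0-a\|.
\]
Hence $s\le d(\bu)$, and we may assume $s<\infty$.

Suppose that the compact convex set $\U_0+sB_\rho$ is disjoint from $A(\bu)$.
By (F1) and (F2), there is $x\in X$ with $g_0(x)-s\rho(x)>0$ and $u_i(x)\le0$ for all $i\in N$.
Choose $t>\rho(x)$ with $g_0(x)>st$. Then $x/t$ satisfies the constraints and $g_0(x/t)>s$, a contradiction.

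Therefore $u_0+sv=a$ for some $u_0\in\U_0$, $v\in B_\rho$, and $a\in A(\bu)$.
Since $|v|\le\rho\le1$ on $D$, we obtain $\|u_0-a\|\le s$. So $d(\bu)=s$, and the infimum is attained.
If $s=0$, then $u_0=a$ and $\bu$ is respected. Conversely, a respected combination has $d(\bu)=0$ by definition.
\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{thm:main}]
We first show that
\begin{equation}\label{eq:nu}
\text{Pareto{\pstar} holds}\iff\nu=0.
\end{equation}
Under Pareto{\pstar}, $G(x)<0$ implies $g_0(x)<0$, so $\nu=0$.
If Pareto{\pstar} fails, there is $x$ with $G(x)<0\le g_0(x)$. Take $e$ with $g_0(e)>0$.
For small $t>0$, we have $G(x+te)<0$ by \eqref{eq:lip} and $g_0(x+te)>0$ by superadditivity.
A positive multiple of $x+te$ lies in $D$, so $\nu>0$.

Part (i). Let $x\in D$ satisfy $G(x)<0$, and choose $u_i\in\U_i$ with $u_i(x)=g_i(x)$ for each $i\in N$.
This combination is concordant, and $g_0(x)\le d(\bu)$ by Lemma \ref{lem:dual}. Hence $\nu$ is at most the supremum in (i).

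Conversely, let $\bu$ be concordant, and take $y\in D$ with $u_i(y)<0$ for all $i\in N$.
Let $x\in D$ satisfy $u_i(x)\le0$ for all $i\in N$.
For $t\in(0,1)$, the move $x_t=(1-t)x+ty$ lies in $D$, and $g_i(x_t)\le u_i(x_t)<0$ for all $i\in N$. Thus $g_0(x_t)\le\nu$.
Letting $t\to0$ gives $g_0(x)\le\nu$, and Lemma \ref{lem:dual} gives $d(\bu)\le\nu$.
This proves the identity. The equivalence follows from it by \eqref{eq:nu} and Lemma \ref{lem:dual}.

Part (ii), (a) implies (c). By part (i), it suffices to prove $d(\bu)\le\nu$ for every combination $\bu$.
If $u_i(x)\le0$ for all $i\in N$, then $G(x)\le0$. By Lemma \ref{lem:dual}, it therefore suffices to show that $g_0(x)\le\nu$ for each $x\in D$ with $G(x)\le0$.
This is immediate if $x=0$ or $G(x)<0$, so let $x\ne0$ and $G(x)=0$.

Fix $\varepsilon>0$. Since $x$ is not a stalemate, \eqref{eq:stalemate} fails for the seminorm $(\rho+p_0)/\varepsilon$. Hence there is $y\in X$ with
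\[
G(y)<0,\qquad \rho(y-x)\le\varepsilon,\qquad p_0(y-x)\le\varepsilon.
\]
As $\rho(y)\le1+\varepsilon$, the move $y/(1+2\varepsilon)$ lies in $D$. By \eqref{eq:lip},
\[
\nu\ge\frac{g_0(y)}{1+2\varepsilon}\ge\frac{g_0(x)-\varepsilon}{1+2\varepsilon}.
\]
Letting $\varepsilon\to0$ yields $g_0(x)\le\nu$.

(c) implies (b). This follows from \eqref{eq:nu} and Lemma \ref{lem:dual}.

(b) implies (a). Suppose that $x$ is a stalemate, and let $p$ satisfy \eqref{eq:stalemate}.
Replacing $p$ by $p+\bar p$ preserves \eqref{eq:stalemate}, so we may assume $p\ge\bar p$.
Choose $w\in X^*$ with $w(x)=1$, and let
\[
\U_0=\{w+v-v(x)w\mid v\in B_p\}.
\]
This set is a continuous affine image of $B_p$, and each of its elements equals $1$ at $x$. Hence it is admissible. By (F2),
\[
g_0(y)=w(y)-p\big(y-w(y)x\big)\quad\text{for all }y\in X.
\]
Suppose that $g_0(y)\ge0$, so that $w(y)\ge0$.
If $w(y)>0$, then $p(y/w(y)-x)\le1$, and \eqref{eq:stalemate} and homogeneity give $G(y)\ge0$.
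If $w(y)=0$, then $\bar p(y)\le p(y)=0$, and \eqref{eq:lip} gives $G(y)=0$.
Thus Pareto{\pstar} holds.

On the other hand, since $G(x)=0$, there is a combination $\bu$ with $u_i(x)\le0$ for all $i\in N$.
Every element of $A(\bu)$ is nonpositive at $x$, so $\bu$ is not respected. Therefore (b) fails.
\end{proof}

We next ask which profiles are free of stalemates.
For a move $x\ne0$ with $G(x)=0$, let $S(x)=\{i\in N\mid g_i(x)=0\}$. These are the individuals who accept $x$, none of them firmly.
We call the profile \textit{locally conflict-free} if, for each such $x$, there is a move $e$ that all members of $S(x)$ firmly accept.
A no-conflict pair supplies one $e$ for all of society. Here $e$ may depend on $x$, and only the members of $S(x)$ need to agree on it.

The first statement below contains Theorem 1 of \citet*{kn2026}. The second removes the no-conflict pair from the first part of their Corollary 1.

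\begin{corollary}\label{cor:local}
Suppose that $N$ is finite and that all agents have admissible sets.
\begin{enumerate}
\item A locally conflict-free profile has no stalemate. Hence, at such a profile, Pareto{\pstar} holds if and only if every combination is respected.
\item At every profile, Pareto{\pstar} implies that if each individual's set contains a positive multiple of $u\in X^*$, then so does $\U_0$.
\end{enumerate}
\end{corollary}

\begin{proof}[\bf Proof of Corollary \ref{cor:local}]
Let $x\ne0$ satisfy $G(x)=0$, and let $e$ be as in the definition.
For $i\in S(x)$ and $t>0$, superadditivity gives $g_i(x-te)\le g_i(x)-tg_i(e)<0$.
For $i\notin S(x)$, we have $g_i(x)<0$, so $g_i(x-te)<0$ for small $t$ by \eqref{eq:lip}.
Thus $G(x-te)<0$ for all small $t>0$, and no seminorm satisfies \eqref{eq:stalemate}.

For the second statement, admissibility implies $u\ne0$. A combination of positive multiples of $u$ is therefore concordant, and Theorem \ref{thm:main}(i) applies.
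\end{proof}

Consider Example \ref{ex:main} with $t\ne0$. The equations $g_1(x)=g_2(x)=0$ force $x=0$, so each $S(x)$ is a singleton and the profile is locally conflict-free.
For $t<0$, the origin is interior to the convex hull of $\U_1\cup\U_2$. Neither this profile nor any nearby one has a no-conflict pair.
Even so, Pareto{\pstar} makes the planner respect every combination, including those made of opposite functions.
The only exceptional parameter is $t=0$.

The next theorem shows that this pattern is general.
In the finite-outcome case, we identify $X$ and $X^*$ with $\R^{|Z|-1}$ and give the space of profiles of admissible sets the product of the Hausdorff metric topologies.

\begin{theorem}\label{thm:generic}
Consider the finite-outcome case, and let $N$ be finite.
\begin{enumerate}
\item[(i)] The locally conflict-free profiles form exactly the interior of the set of profiles without a stalemate.
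\item[(ii)] For every profile $(\U_i)_{i\in N}$, there is a closed set $E\subseteq X^*$ of Lebesgue measure zero such that $(\U_i+w)_{i\in N}$ is locally conflict-free whenever $w\notin E$ and the sets $\U_i+w$ are admissible.
\end{enumerate}
In particular, statements (b) and (c) of Theorem \ref{thm:main} hold on an open and dense set of profiles.
\end{theorem}

\begin{proof}[\bf Proof of Theorem \ref{thm:generic}]
For nonempty $S\subseteq N$, let $H_S=\conv\bigcup_{i\in S}\U_i$, which is compact.
By (F1), the members of $S$ firmly accept a common move if and only if $0\notin H_S$.
Hence a profile fails to be locally conflict-free if and only if
\begin{equation}\label{eq:bad}
G(x)=0\quad\text{and}\quad 0\in H_{S(x)}\quad\text{for some }x\ne0.
\end{equation}

Part (i). We first show that the profiles satisfying \eqref{eq:bad} form a closed set.
Let profiles $(\U_i^k)_{i\in N}$ satisfy \eqref{eq:bad} with unit vectors $x^k$ and converge to a profile $(\U_i)_{i\in N}$. A superscript $k$ marks objects defined from the $k$th profile.
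Along a subsequence, $x^k$ converges to a unit vector $x$, and $S^k(x^k)$ is a fixed nonempty set $S$.
Hausdorff convergence gives $g_i^k(x^k)\to g_i(x)$ for each $i\in N$, so $G(x)=0$ and $S\subseteq S(x)$.
It also gives $H_S^k\to H_S$, so $0\in H_S\subseteq H_{S(x)}$. Thus the limit satisfies \eqref{eq:bad}.
The locally conflict-free profiles therefore form an open set, and by Corollary \ref{cor:local} none of them has a stalemate.

It remains to approximate a profile satisfying \eqref{eq:bad} by profiles with a stalemate.
Since each $\U_i$ is convex, there are a nonempty set $T\subseteq S(x)$, functions $u_i\in\U_i$, and weights $\alpha_i>0$ for $i\in T$ such that
\begin{equation}\label{eq:cancel}
\sum_{i\in T}\alpha_iu_i=0.
\end{equation}
For $i\in T$ we have $u_i(x)\ge g_i(x)=0$, so \eqref{eq:cancel} forces $u_i(x)=0$.
Choose $w\in X^*$ with $w(x)=1$. For $\delta>0$, let
\[
\U_i^\delta=\conv\big(\{u_i\}\cup(\U_i+\delta w)\big)\ \text{ for } i\in T,
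\qquad \U_i^\delta=\U_i\ \text{ for } i\in N\setminus T.
\]
These sets converge to $\U_i$ as $\delta\to0$ and are admissible for small $\delta$. For $i\in T$,
\[
g_i^\delta(y)=\min\{u_i(y),\ g_i(y)+\delta w(y)\}.
\]
At $y=x$, the two terms are $0$ and $\delta$. Hence $G^\delta(x)=0$, and on a neighborhood of $x$ we have $g_i^\delta=u_i$ for all $i\in T$.
By \eqref{eq:cancel}, at each $y$ some $i\in T$ has $u_i(y)\ge0$.
So $G^\delta\ge0$ near $x$, and $x$ is a stalemate of the perturbed profile.

Part (ii). Let $E=\bigcup_S(-\partial H_S)$, where $S$ ranges over the nonempty subsets of $N$ and $\partial$ denotes the boundary in $X^*$.
The boundary of a convex set has measure zero, so $E$ is closed and has measure zero.
Suppose that $(\U_i+w)_{i\in N}$ satisfies \eqref{eq:bad} with a move $x$, and let $S$ be the corresponding set $S(x)$.
Then $H_S+w$ contains $0$ and lies in the half-space $\{v\mid v(x)\ge0\}$.
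Hence $0$ is on the boundary of $H_S+w$, that is, $w\in E$.

Finally, the sets $\U_i+w$ are admissible for small $w$, and $E$ has empty interior. Thus the locally conflict-free profiles are dense, and the last claim follows from part (i) and Theorem \ref{thm:main}.
\end{proof}

\section{Further Results}\label{sec:further}

\subsection{Infinite Populations}

Theorem \ref{thm:main} extends to a continuum of individuals whose tastes vary continuously.
We call the population \textit{compact} if $N$ is a nonempty compact topological space and $i\mapsto g_i(x)$ is continuous for each $x\in X$.
In this subsection, $A(\bu)$ denotes the closure of the set of finite nonnegative weighted sums of the functions $u_i$. A combination is thus respected if some social utility function is a limit of such sums.
Concordance still means that some move $y$ has $u_i(y)<0$ for all $i\in N$.
For finite $N$, these definitions agree with the earlier ones.

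The proof of Theorem \ref{thm:generic} uses the finiteness of the set of coalitions.
For compact populations, we instead remove stalemates by making everyone slightly less decisive.

\begin{proposition}\label{prop:compact}
Suppose that the population is compact and that $\U_i$ is admissible for each $i\in N$.
\begin{enumerate}
\item[(i)] Both parts of Theorem \ref{thm:main} hold with the above definition of $A(\bu)$.
\item[(ii)] In the finite-outcome case, there is $\bar\varepsilon>0$ such that the sets $\U_i+\varepsilon B_\rho$ are admissible for all $\varepsilon\in[0,\bar\varepsilon]$. The profile $(\U_i+\varepsilon B_\rho)_{i\in N}$ has a stalemate for at most countably many such $\varepsilon$.
\end{enumerate}
\end{proposition}

\subsection{Unrestricted Utility Sets}

Admissibility excludes some expected multi-utility preferences, such as that of an agent who can compare no two distinct lotteries.
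We now let $N$ be any nonempty set and let each agent's $\U_i$ be any nonempty subset of $X^*$. As before, $l\succsim_i l'$ means that $u(l-l')\ge0$ for all $u\in\U_i$.
Let $\K_0$ be the closed convex cone generated by $\U_0$. It represents the same social preference as $\U_0$, and it contains the constant function $0$.

\begin{proposition}\label{prop:general}
Suppose that $N$ and the utility sets of all agents are nonempty.
\begin{enumerate}
\item[(i)] Pareto{\pstar} holds if and only if, for every combination $\bu$ and all scale factors $(c_i)_{i\in N}\in\R_{++}^N$, the closure of $\conv\{c_iu_i\mid i\in N\}-\K_0$ contains $0$.
\item[(ii)] If $N$ is finite, Pareto{\pstar} holds if and only if every combination has a weighted average in $\K_0$.
\end{enumerate}
\end{proposition}

According to part (i), whatever units individuals use, weighted averages of their utility functions must come arbitrarily close to the social cone.
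Both the scale factors and the closure are needed when $N=\{1,2,\ldots\}$.

For the scale factors, let $\U_k=\{(1,1/k)\}$ for $k\ge1$ and $\U_0=\{(1,0)\}$. The condition holds when all $c_k=1$, but the move $(0,-1)$ violates Pareto{\pstar}.

For the closure, let $\U_1=\{(1,0,1)\}$, $\U_k=\{(-1,1/k,1)\}$ for $k\ge2$, and $\U_0=\{(0,0,1)\}$.
If no individual accepts $x$, then $x_1+x_3<0$ and $-x_1+x_3\le0$, so $x_3<0$. Thus Pareto{\pstar} holds.
But a weighted average with second coordinate zero puts all weight on individual $1$, so no weighted average lies in $\K_0$.

\subsection{Unanimous Incomparability}

Write $l\bowtie_i l'$ when neither $l\succsim_i l'$ nor $l'\succsim_i l$. \citet*{kn2026} also introduced the following consequence of Pareto{\pstar}.

\begin{axiom}[Pareto Incomparability]
Whenever $l\bowtie_i l'$ for every $i\in N$, we have $l\bowtie_0 l'$.
\end{axiom}

They call $(u_i,v_i)_{i\in N}\in\prod_{i\in N}\U_i^2$ \textit{bi-independent} if $\sum_{i\in N}\alpha_iu_i-\sum_{i\in N}\alpha_i'v_i$ is nonconstant for all $\alpha,\alpha'\in\R^n_+$ that are not both zero.
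Their Proposition 2 is the ``only-if'' part of the next result in the finite-outcome case.
Since Theorem \ref{thm:main}(i) applies to societies in which each individual has an exact opponent, it yields a full characterization.%
\footnote{They remark that the converse of their proposition fails, and they also describe bi-independence as linear independence. Linear independence is stronger than their defining condition, which involves only nonnegative weights. Under the defining condition, the converse holds.}

\begin{proposition}\label{prop:inc}
Suppose that $N$ is finite and that all agents have admissible sets.
Then Pareto Incomparability holds if and only if, for every bi-independent $(u_i,v_i)_{i\in N}$, there are $\alpha,\alpha'\in\R^n_+$, not both zero, such that
\[
\sum_{i\in N}\alpha_iu_i-\sum_{i\in N}\alpha_i'v_i\in\U_0.
\]
\end{proposition}

\section{Related Literature}\label{sec:literature}

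The derivation of utilitarian weights from unanimity under risk goes back to \citet*{harsanyi1955}.
For complete preferences, \citet*{weymark1993} and \citet*{dm1995} studied how the signs of the weights depend on the form of the Pareto principle, and agreement conditions of the no-conflict type are familiar from that literature.
\citet*{dgt2015} carried Harsanyi's theorem over to the expected multi-utility model under the standard Pareto axioms.

The Pareto{\pstar} principle was introduced under ambiguity by \citet*{kn2025}. The work closest to ours is \citet*{kn2026}.
The axioms, the representation, and the idea of separating the cone of a combination from the social utility functions are theirs.
Their proof uses the no-conflict pair to show that this cone contains no line apart from the constants. In the finite-outcome case, the equivalence in Theorem \ref{thm:main}(i) is therefore close to what their argument gives.
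That argument does not reach combinations whose cones contain other lines.
Theorems \ref{thm:main}(ii) and \ref{thm:generic} determine exactly when Pareto{\pstar} forces every planner to respect these combinations too, and show that it generically does so with finitely many outcomes and individuals.

For agents with a single expected utility function, \citet*{nascimento2025} related the size of Pareto violations to the distance from utilitarian aggregation.
We borrow his measure of distance, and Lemma \ref{lem:dual} with a singleton $\U_0$ follows from his Theorems 1 and 3.
His axiom has a premise of weak inequalities, whereas the premise that no individual accepts a move consists of strict ones. A stalemate is precisely what prevents the passage from one to the other.
He also uses the device of adding reversed individuals, on which Proposition \ref{prop:inc} rests, to treat Pareto indifference.

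Harsanyi's theorem was extended to infinite populations by \citet*{zhou1997}.
\citet*{mmt2019} allowed infinite populations together with incomplete and discontinuous preferences, using vector-valued utilities.
Their class of preferences is wider than ours, but their axioms do not include Pareto{\pstar}.
Propositions \ref{prop:compact} and \ref{prop:general} give infinite-population results for this principle within the expected multi-utility model.

\section*{APPENDIX}
\renewcommand{\thesubsection}{A.\arabic{subsection}}
\setcounter{subsection}{0}

\subsection{Proof of Proposition \ref{prop:compact}}

Part (i). The proofs of Lemma \ref{lem:dual} and Theorem \ref{thm:main} use the finiteness of $N$ only through the following three properties.

First, the maximum defining $G(x)$ is attained, so that $G(x)<0$ if and only if no individual accepts $x$. This follows from compactness and continuity.

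Second, $\bar p$ is a finite seminorm, so that \eqref{eq:lip} is available.
Indeed, $p_i(x)=\max\{-g_i(x),-g_i(-x)\}$ is continuous in $i$ and hence attains a maximum on $N$.

Third, $A(\bu)$ is a closed convex cone, and all its elements are nonpositive at $x$ if and only if $u_i(x)\le0$ for all $i\in N$. This holds because evaluation at $x$ is linear and continuous on $X^*$.

Both proofs therefore apply without change.

Part (ii). Each individual firmly accepts some move. Hence the open sets $\{i\in N\mid g_i(e)>\eta\rho(e)\}$, indexed by $e\in X$ and $\eta>0$, cover $N$.
Take a finite subcover, and let $\bar\varepsilon$ be the least $\eta$ appearing in it.
By (F2), the minimum of $u(x)$ over $u\in\U_i+\varepsilon B_\rho$ is $g_i(x)-\varepsilon\rho(x)$.
For $\varepsilon\in[0,\bar\varepsilon]$, this is positive at some move. So the compact convex set $\U_i+\varepsilon B_\rho$ does not contain $0$ and is admissible.

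In the perturbed profile, $G$ is replaced by $G-\varepsilon\rho$.
In the finite-outcome case $\rho$ is a norm, so $f=G/\rho$ is defined on $X\setminus\{0\}$.
If $x$ is a stalemate of the perturbed profile, then $f(x)=\varepsilon$ and $f\ge\varepsilon$ near $x$.
We conclude by the classical argument that a function on a separable metric space has only countably many local minimum values.
Fix a countable base of open sets of $X\setminus\{0\}$. Some member $O$ contains $x$ and has $f\ge\varepsilon$ on it, so $\varepsilon=\inf_O f$.
There are only countably many numbers of this form. \qed

\subsection{Proof of Proposition \ref{prop:general}}

``If'' parts. Suppose that Pareto{\pstar} fails. Then there are $x\in D$ and a combination $\bu$ such that $u_i(x)<0$ for all $i\in N$ and $v(x)\ge0$ for all $v\in\K_0$.
Every weighted average of $\bu$ is negative at $x$, so the condition in (ii) fails.
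With $c_i=-1/u_i(x)$, every element of $\conv\{c_iu_i\mid i\in N\}-\K_0$ is at most $-1$ at $x$, so the condition in (i) fails.

``Only-if'' parts. Assume Pareto{\pstar}. Let $Q=\conv\{c_iu_i\mid i\in N\}$, and suppose that $0$ is outside the closure of the convex set $Q-\K_0$.
By (F1) with $K=\{0\}$, there is $x\in X$ such that
\[
q(x)-v(x)<0\quad\text{for all }q\in Q\text{ and }v\in\K_0.
\]
Since $\K_0$ is a cone, this forces $v(x)\ge0$ for all $v\in\K_0$. Taking $v=0$ gives $u_i(x)<0$ for all $i\in N$.
Write $x=t(l-l')$ with $t>0$ and $l,l'\in L$. Then $l\succsim_0 l'$, although $l\succsim_i l'$ holds for no $i\in N$. This contradiction proves (i).

If $N$ is finite, take all $c_i=1$. Then $Q$ is compact, so $Q-\K_0$ is closed. By (i) it contains $0$, which proves (ii). \qed

\subsection{Proof of Proposition \ref{prop:inc}}

The premise of Pareto Incomparability is symmetric in $l$ and $l'$.
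The axiom is therefore equivalent to requiring that $l\not\succsim_0 l'$ whenever $l\not\succsim_i l'$ and $l'\not\succsim_i l$ for all $i\in N$.
This is Pareto{\pstar} for the society of $2n$ individuals with the admissible sets $\U_1,\ldots,\U_n,-\U_1,\ldots,-\U_n$.

A combination of this society has the form $(u_1,\ldots,u_n,-v_1,\ldots,-v_n)$ with $u_i,v_i\in\U_i$.
It is concordant if and only if none of its weighted averages is constant, that is, if and only if $(u_i,v_i)_{i\in N}$ is bi-independent.
The result now follows from Theorem \ref{thm:main}(i). The weights are not all zero because $0\notin\U_0$. \qed

\end{document}
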